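# When duopolies are ubiquitous: constant sum congestion games with unequal servers and impatient customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair (2023) showed that duopolies emerge when Erlang-B providers with identical servers compete for a fixed market. We determine how far this conclusion extends in a much larger class of queues. Providers own exponential servers of arbitrary speeds, and idle servers are assigned at random. Customers have an arbitrary patience distribution $G$, and compare coalitions through a nondecreasing, polynomially bounded cost $c$ of the offered wait. Suppose that $c$ is *convex relative to $G$*. Then, for three or more providers and every feasible market size, some configuration is stable against mergers and splits under perfect assessment, and every such configuration is a duopoly. The duopoly that is worst for customers is stable when providers are paid in proportion to the jobs they complete. If $c$ is not convex relative to $G$, there is a market of three identical providers in which no duopoly is stable, while complete fragmentation is. The condition always holds when customers compare loss probabilities. When they compare mean waiting times and patience has a density, it holds exactly when the hazard rate of patience is nonincreasing.

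*Subject Classification:* Games: cooperative. Queues: balking and reneging, multichannel.

## 1. Introduction

Providers of a congestible service can often improve its quality by pooling their servers. If customers are free to move, better quality attracts demand from rivals. In a market of fixed size, coalition formation is then a constant sum game in partition form.

Singhal, Kavitha and Nair (2023), henceforth SKN, studied this game for Erlang-B systems with three or more providers. They proved that nothing is stable if arbitrary coalitions may deviate. If only mergers and splits are allowed, stable configurations exist, and they are duopolies apart from one exception under imperfect assessment. We call these statements the *duopoly theorem*. In their model all servers are identical and no customer waits. They pose waiting, balking and reneging as a direction for further work.

Both restrictions matter. With identical servers, the worth of a coalition depends on a single number, and a stable duopoly is found by maximising the payoff per server and sharing it proportionally. With unequal speeds, proportional sharing can destabilise every duopoly (Proposition 1). With impatient customers, pooling need not improve service at all.

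This paper removes both restrictions and gives a necessary and sufficient condition on customer behaviour for the duopoly theorem to hold in every market.

### Our contributions

- We prove the duopoly theorem for arbitrary server speeds and arbitrary patience, provided that the customers' cost is convex relative to the patience distribution (Theorem 3). Job sizes are exponential and idle servers are assigned at random. This covers loss probabilities in Erlang-B, Erlang-A and M/M/$s$+G systems, and waiting costs in Erlang-C systems.

- We construct a stable configuration: the duopoly with the highest customer cost, with revenue divided according to completed jobs. Its stability follows from a pooling inequality for unequal servers (Theorem 2), which is the main technical step.

- We prove that the convexity condition is necessary, with no regularity assumption on patience (Theorem 4). Whenever it fails, there is a market with a stable three-firm structure and no stable duopoly.

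### Related Literature

*Pooling under competition.* The closest work is SKN and its conference version, Singhal et al. (2021). We use their game and their three notions of stability. Once Theorem 2 is available, our instability arguments are adaptations of theirs. Our existence argument is different. Özen et al. (2011) and Karsten et al. (2015) study pooling games with identical servers and captive customers, where the worth of a coalition does not depend on outsiders.

*Economies of scale in queues.* Smith and Whitt (1981) established the benefit of pooling in Erlang systems with a common service rate. Cao et al. (2021) show that dedicated queues can do better against delay targets. Bassamboo and Randhawa (2016) show the importance of the patience hazard rate in overloaded queues.

*Methods.* Our steady state formulas combine those of Gumbel (1960) for unequal servers with those of Baccelli and Hébuterne (1981) for impatient customers; see also Zeltyn and Mandelbaum (2005). We use the sign-change method of Karlin and Novikoff (1963). The necessity proof borrows the touching parabola from approximation theory (Bajšanski and Bojanić 1964).

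## 2. Model and Preliminaries

### 2.1. System model

The set of providers is $\mathcal N=\{1,\dots,n\}$, with $n\ge3$. Each provider owns a finite nonempty set of servers, and server $j$ has speed $\mu_j>0$. We identify a coalition $C$ with its set of servers and write $M_C=\sum_{j\in C}\mu_j$.

Customers arrive in a Poisson stream of rate $\Lambda$, with independent unit exponential job sizes. Each coalition operates one first-come first-served queue without preemption. An arrival that finds several servers idle takes one of them uniformly at random.

Each customer has an independent patience time $\tau\in[0,\infty]$ and leaves if service has not begun within time $\tau$. For real $z$, put
$$G(z)=\mathbb P(\tau<z),\qquad \bar G=1-G,\qquad h(z)=\int_0^z\bar G(y)\,dy.$$
Thus $G$ is left-continuous, and $h(z)=z$ for $z\le0$. An arrival rate $\lambda>0$ is *feasible* for $C$ if $\lambda\bar G(\infty)<M_C$. We assume that $\Lambda$ is feasible for $\mathcal N$, which is automatic if patience is finite. A *market* is a choice of providers, servers and feasible $\Lambda$.

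Suppose that $C$ receives a feasible rate $\lambda$. Let $V$ be its stationary offered wait, that is, the wait of an infinitely patient arrival. Let $p=\mathbb E\,G(V)$ be its loss probability, and let $b_j$ be the probability that server $j$ is busy. Flow conservation gives $\sum_j\mu_jb_j=\lambda(1-p)$. The **work share** of a subset $Q\subseteq C$ is
$$x(Q)=\frac{\sum_{j\in Q}\mu_jb_j}{1-p}. \tag{1}$$
Work shares divide $\lambda$ in proportion to completed jobs.

### 2.2. User behaviour: Wardrop equilibrium

A *cost* is a nondecreasing, left-continuous function $c$ of at most polynomial growth, which vanishes on $(-\infty,0]$ and is not identically zero. Customers evaluate coalition $C$ at rate $\lambda$ by
$$q_C(\lambda)=\mathbb E\,c(V).$$
The choice $c=G$ gives the loss probability. The choice $c(v)=h(v)=\mathbb E\min(v,\tau)$ for $v\ge 0$ gives the mean time spent waiting.

Given a partition $\mathcal P$ of $\mathcal N$, a Wardrop equilibrium is a vector of feasible rates such that
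$$q_C(\lambda_C^{\mathcal P})=q^{\mathcal P}\ \text{ for all }C\in\mathcal P,\qquad \sum_{C\in\mathcal P}\lambda_C^{\mathcal P}=\Lambda,$$
for some common cost $q^{\mathcal P}$. The following is proved in Appendix A.

**Theorem 1.** *Each $q_C$ is continuous and strictly increasing on the feasible rates. Every partition has a unique Wardrop equilibrium.*

### 2.3. Coalition formation game

A *configuration* $(\mathcal P,\Phi)$ consists of a partition and nonnegative payoffs with $\Phi(C):=\sum_{i\in C}\phi_i=\lambda_C^{\mathcal P}$ for all $C\in\mathcal P$. We write $x^{\mathcal P}$ for the payoff vector that gives each provider its work share within its own coalition. The pessimistic worth of a coalition $Q$ is
$$\underline\lambda_Q=\min_{\mathcal P':\,Q\in\mathcal P'}\lambda_Q^{\mathcal P'}.$$

A *merger* is a union of two or more coalitions of $\mathcal P$. A *split* is a nonempty proper sub-coalition of one of them. The three blocking rules of SKN take the following form.

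- **GB-PA** (general blocking, perfect assessment). Any $Q\notin\mathcal P$ blocks if $\underline\lambda_Q>\Phi(Q)$.
- **RB-PA** (restricted blocking, perfect assessment). A merger or split $Q$ blocks if $\underline\lambda_Q>\Phi(Q)$.
- **RB-IA** (restricted blocking, imperfect assessment). A merger or split $Q$ blocks if $\underline\lambda_Q>x^{\mathcal P}(Q)$ and $\lambda_Q^{\hat{\mathcal P}}>\Phi(Q)$. Here $\hat{\mathcal P}$ consists of $Q$ and the nonempty sets $C\setminus Q$, $C\in\mathcal P$.

A configuration is *stable* if nothing blocks it. A partition is *stable* if all its configurations are. For a proper coalition $Q$, we write $\mathcal P_Q=\{Q,\mathcal N\setminus Q\}$.

For equal speeds, $\tau=0$ and $c=G$, the function $q_C$ is the Erlang-B formula, and work shares are proportional to server counts. The game and the three rules are then exactly those of SKN. By insensitivity, the job size distribution is immaterial in that case.

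## 3. Stable Configurations

The following condition says that the slope of $c$, measured against $G$, is nondecreasing.

**Definition.** The cost $c$ is *convex relative to $G$* if, for all $0\le v<v'\le y<y'$,
$$\big(c(v')-c(v)\big)\big(G(y')-G(y)\big)\le\big(c(y')-c(y)\big)\big(G(v')-G(v)\big). \tag{2}$$

Condition (2) holds if $c$ is a convex function of $G$. It holds for every cost if $\tau$ takes only the values $0$ and $\infty$. It does not involve the providers or the market size.

### 3.1. Economies of scale

Under (2), a group of servers that leaves a pool and takes its work share with it offers strictly worse service (proof in Appendix B).

**Theorem 2.** *Suppose that $c$ is convex relative to $G$. Let a set of servers $C$ receive a feasible rate $\lambda$. For every nonempty $Q\subsetneq C$, the rate $x(Q)$ is feasible for $Q$, and*
$$q_Q\big(x(Q)\big)>q_C(\lambda).$$

The shares (1) do not depend on $c$, so one division works for all costs satisfying (2).

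### 3.2. The duopoly theorem

Our main result is the following (proof in Appendix C).

**Theorem 3.** *Suppose that $c$ is convex relative to $G$. In every market with $n\ge3$ providers:*

1. *No configuration is stable under GB-PA.*
2. *No configuration with three or more coalitions is stable under RB-PA or RB-IA. No configuration of the grand coalition is stable under RB-PA.*
3. *Let $\mathcal P$ be a duopoly with $q^{\mathcal P}\ge q^{\mathcal P_Q}$ for every split $Q$ of $\mathcal P$. Any duopoly that maximises $q^{\mathcal P}$ among duopolies qualifies. Then $\mathcal P$ is a stable partition under RB-IA. Under RB-PA, the configuration $(\mathcal P,x^{\mathcal P})$ is stable, and so is every configuration $(\mathcal P,\Phi)$ with $\Phi$ sufficiently close to $x^{\mathcal P}$.*

*In particular, RB-PA stable configurations exist, and all of them are duopolies.*

For identical Erlang-B servers, this recovers Theorems 2, 3 and 6(i)–(ii) of SKN, and the existence statements in their Theorems 5 and 6. The grand coalition cannot be excluded under RB-IA, as their Theorem 4 shows.

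The idea behind part 3 is simple. By Theorem 2, a group that splits off can attract more than its work share only if the market as a whole becomes more congested. This cannot happen when the current duopoly is already the most congested one.

The same observation gives a route to stability. After $Q$ splits from a duopoly, the other two coalitions gain by merging, which produces $\mathcal P_Q$.

**Corollary 1.** *Under the hypotheses of Theorem 3, start from any duopoly $\mathcal P$. Whenever some $Q$ blocks $(\mathcal P,x^{\mathcal P})$ under RB-PA, replace $\mathcal P$ by $\mathcal P_Q$. Every step strictly increases the customers' cost. However the blocking coalitions are chosen, the process stops at an RB-PA stable configuration $(\mathcal P,x^{\mathcal P})$.*

## 4. Necessity of the Convexity Condition

Without (2), all three parts of Theorem 3 can fail in a single market, even with identical servers (proof in Appendix D).

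**Theorem 4.** *Suppose that $c$ is not convex relative to $G$. Then there is a market of three identical providers, with all servers of the same speed, in which the following hold under each of GB-PA, RB-PA and RB-IA:*

1. *No duopoly configuration is stable.*
2. *The configuration in which every provider operates alone is stable.*

Thus, for any patience distribution $G$ and cost $c$, the duopoly theorem holds in every market **if and only if** $c$ is convex relative to $G$.

## 5. Case Studies

**Customer criteria.** The table evaluates condition (2) for four common criteria.

| Customers compare | $c(v)$ for $v\ge0$ | The duopoly theorem holds in every market |
|---|---|---|
| Loss probability, with $\mathbb P(\tau<\infty)>0$ | $G(v)$ | always |
| Any waiting cost, with $\tau=\infty$ | arbitrary | always |
| Mean waiting time, when $\tau$ has a density | $h(v)$ | iff $\tau$ has a nonincreasing hazard rate |
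| Probability that the offered wait exceeds $t\ge0$ | $\mathbf 1\{v>t\}$ | iff $\mathbb P(t<\tau<\infty)=0$ |

In the first two rows, (2) is an equality. In the third, (2) says that the $\bar G$-weighted average of the hazard rate over an interval does not increase as the interval moves right. By Lebesgue differentiation, this means that the hazard rate has a nonincreasing version. In the fourth row, (2) says that $G$ is constant on $(t,\infty)$.

In the Erlang-A model, for example, the duopoly theorem holds if customers compare losses or mean waits. It fails in some markets if they compare probabilities of delay.

**Payoff rules.** The proportional payoff vector of SKN has two obvious extensions to unequal speeds. Neither can replace work shares in Theorem 3 (proof in Appendix C).

**Proposition 1.** *Let $\tau=0$, $c=G$ and $\Lambda=1$. For $k=1,2,3$, let provider $k$ own $k$ servers of speed $\varepsilon^{k-1}$. For small $\varepsilon>0$, no duopoly is RB-PA stable if payoffs within coalitions are proportional to numbers of servers. The same holds if they are proportional to total speeds.*

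## 6. Conclusions and Future Work

In the queues studied here, the ubiquity of duopolies is a property of the customers. It holds for all server speeds and market sizes precisely when their cost is convex relative to their patience distribution. The duopoly that serves them worst is then always among the stable outcomes.

We have not listed all stable duopolies, as SKN do for Erlang-B systems in light and heavy traffic. Doing so in the present model is a natural next step. Our proofs also use random assignment of idle servers and exponential job sizes. It would be interesting to treat fastest-server-first routing, and general job sizes when customers wait.

## Appendix A. Steady State and Proof of Theorem 1

Fix a set of servers $C$ and a feasible rate $\lambda$. We omit the index $C$ when it is clear. With $z^-=\max(-z,0)$, define
$$f(t)=\prod_{j\in C}(1+\mu_jt),\qquad m(z)=\sum_{j\in C}\frac{\mu_j}{1+\mu_jz^-},\qquad \ell(z)=\lambda h(z)-\int_0^zm(y)\,dy.$$
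For $t,v\ge0$,
$$e^{\ell(-t)}=e^{-\lambda t}f(t),\qquad m(-t)=f'(t)/f(t),\qquad \ell(v)=\lambda h(v)-Mv.$$

The function $\ell$ is concave. Its slope $\lambda\bar G-m$ tends to $\lambda>0$ at $-\infty$ and to $\lambda\bar G(\infty)-M<0$ at $+\infty$. Hence $e^\ell$ has exponential tails and $\int\ell'e^\ell=0$. A single constant $\pi$ therefore makes both
$$w=\pi\,m\,e^{\ell}\qquad\text{and}\qquad \nu=\pi\,\lambda\bar G\,e^{\ell}$$
probability densities on $\mathbb R$. Let $W$ and $Z$ have densities $w$ and $\nu$, respectively. Put
$$D=\mathbb P(V>0),\qquad J=\int_0^\infty e^{\ell},\qquad \Gamma=p/D.$$
Finally, let $\chi_j(z)=1$ for $z\ge0$, and $\chi_j(-t)=f'_{C\setminus j}(t)/f_C'(t)$ for $t>0$.

**Lemma 1.** *The offered wait $V$ has the law of $\max(W,0)$. Moreover,*
$$b_j=\mathbb E\Big[\frac1{1+\mu_jZ^-}\Big]=\mathbb E\,\chi_j(W), \tag{3}$$
$$\mathbb P(Z>0)=D-\pi,\qquad w(0)=\pi M=D/J,\qquad \lambda\Gamma=\lambda-M+1/J. \tag{4}$$
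*Let $T(y)=D$ for $y<0$ and $T(y)=\mathbb P(Z>y)$ for $y\ge0$. Then $T$ is nonincreasing, and for a unit exponential variable $\xi$,*
$$\mathbb P(V>v)=\mathbb E\,T(v-\xi/M),\qquad v\ge0. \tag{5}$$

*Proof.* Take as state the set $I$ of idle servers when it is nonempty, and the offered wait otherwise. While all servers are busy, completions occur at rate $M$, and each belongs to server $j$ with probability $\mu_j/M$, independently. The state is therefore a Markov process, which moves as follows.

- A positive offered wait $v$ decreases at unit rate. At rate $\lambda\bar G(v)$ it jumps by an $\mathrm{Exp}(M)$ amount.
- When the offered wait reaches zero, the state becomes $\{j\}$ with probability $\mu_j/M$.
- In state $I$, each busy server $j$ joins $I$ at rate $\mu_j$, and each idle server leaves $I$ at rate $\lambda/|I|$. When the last one leaves, the offered wait is $\mathrm{Exp}(M)$.

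Give $I\ne\emptyset$ the mass $\pi|I|!\prod_{j\in I}(\mu_j/\lambda)$, and give $v>0$ the density $w(v)$. The flows between nonempty sets $I$ and $I\setminus j$ balance. The flows between $\{j\}$ and the all-busy states equal $\pi\mu_j$ in each direction. The remaining balance equation is the level crossing identity
$$w(v)=\pi Me^{-Mv}+\int_0^v\lambda\bar G(y)w(y)e^{-M(v-y)}\,dy. \tag{6}$$
It reduces to $e^{\lambda h(v)}=1+\int_0^v\lambda\bar Ge^{\lambda h}$, which is true. Expanding $f$ shows that the idle states have total mass $\pi\int_0^\infty e^{-\lambda t}f'(t)\,dt=\mathbb P(W<0)$. We have thus found the stationary law.

Similarly, the idle sets containing $j$ have total mass
$$\pi\int_0^\infty\lambda e^{-\lambda t}\mu_jt\,f_{C\setminus j}(t)\,dt,$$
and the nonempty idle sets avoiding $j$ have total mass $\pi\int_0^\infty e^{-\lambda t}f'_{C\setminus j}(t)\,dt$. These give the two expressions in (3).

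The identities (4) follow from $D=\pi MJ$ and $\int_0^\infty(M-\lambda\bar G)e^\ell=1$.

On $(0,\infty)$ we have $\lambda\bar Gw=M\nu$. So (6) says that the law of $V$ on $(0,\infty)$ is the convolution of $\mathrm{Exp}(M)$ with the measure $\pi\delta_0+\nu\mathbf 1_{(0,\infty)}$. The tail function of this measure is $T$, which proves (5). ∎

**Proof of Theorem 1.** The density $w$ depends on $\lambda$ only through the factor $e^{\lambda h}$ and its normalisation. Hence $q_C'(\lambda)=\operatorname{Cov}(c(W),h(W))$. Both functions are nondecreasing, and both are strictly larger on $\{c>0\}$ than on $(-\infty,0)$. The covariance is therefore positive.

As $\lambda\downarrow0$, we have $\int_{-\infty}^0me^\ell\ge M/\lambda\to\infty$, while $\int c\,me^\ell$ stays bounded. Thus $q_C(\lambda)\to0$. So $q_C$ has a continuous increasing inverse on an interval $(0,\bar q_C)$, and it remains to solve $\sum_{C\in\mathcal P}q_C^{-1}(q)=\Lambda$.

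If $\bar G(\infty)=0$, the sum increases from $0$ to $\infty$ on $(0,\min_C\bar q_C)$.

Otherwise, let $\lambda\uparrow M_C/\bar G(\infty)$. On $[0,\infty)$, the function $\ell$ increases to a nonnegative limit, so $J\to\infty$. The integral of $me^\ell$ over each $(-\infty,v]$ stays bounded. Hence $V\to\infty$ in probability, and $\bar q_C=c(\infty)$ for every $C$. The sum then increases from $0$ to $M_{\mathcal N}/\bar G(\infty)>\Lambda$.

In both cases there is exactly one solution. ∎

## Appendix B. Proof of Theorem 2

We compare two separate systems. One has server set $C$ and rate $\lambda_C$. The other has a nonempty server set $Q\subsetneq C$ and rate $\lambda_Q<\lambda_C$. Both rates are feasible. Put $S=C\setminus Q$ and $\lambda_S=\lambda_C-\lambda_Q$. Then
$$\ell_S(z):=\ell_C(z)-\ell_Q(z)=\lambda_Sh(z)-\int_0^zm_S(y)\,dy$$
is concave and tends to $-\infty$ as $z\to-\infty$.

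The first lemma says that if even one server of $Q$ is no busier in the larger system, then that system has stochastically smaller waits.

**Lemma 2.** *If $b_j^C\le b_j^Q$ for some server $j\in Q$, then $\mathbb P(V_C>v)<\mathbb P(V_Q>v)$ for all $v\ge0$.*

*Proof. Step 1: Comparison of $Z_C$ and $Z_Q$.* The density $\nu_C$ is a constant multiple of $e^{\ell_S}\nu_Q$. By concavity of $\ell_S$, the function
$$F(z)=\mathbb P(Z_C\le z)-\mathbb P(Z_Q\le z)$$
is first nonincreasing, then nondecreasing, then nonincreasing, where the last phase may be absent. It vanishes at $\pm\infty$ and is strictly negative far to the left. By (3) and integration by parts,
$$0\le b_j^Q-b_j^C=\int_{-\infty}^0F(z)\,\frac{\mu_j}{(1-\mu_jz)^2}\,dz.$$
So $F(z_1)>0$ for some $z_1<0$, and the shape of $F$ forces $F\ge0$ on $[z_1,\infty)$. In particular,
$$\mathbb P(Z_C>y)\le\mathbb P(Z_Q>y)\qquad\text{for all }y\ge0. \tag{7}$$

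*Step 2: The effect of one more server.* For a nonempty server set $A$, a server $k\notin A$ and $t\ge0$,
$$\frac{f'_{A\cup k}(t)}{f'_A(t)}=1+\mu_kt+\mu_k\Big(\sum_{i\in A}\frac1{t+1/\mu_i}\Big)^{-1}. \tag{8}$$
The harmonic mean is concave, so (8) is positive and concave in $t$, hence log-concave. Adding the servers of $S$ one at a time shows that $f_C'/f_Q'$ is log-concave. Therefore $w_C/w_Q$ is log-concave on $(-\infty,0]$.

The right side of (8) also exceeds $1$, increases with $t$, and strictly decreases when $A$ is enlarged. Hence $\chi_j^Q$ is nondecreasing on $\mathbb R$, and $\chi_j^C>\chi_j^Q$ on $(-\infty,0)$. These two facts also hold if $Q=\{j\}$, since then $\chi_j^Q=0$ on $(-\infty,0)$.

*Step 3: $D_C<D_Q$.* Suppose that $D_C\ge D_Q$. By (4) and (7), $\pi_C\ge\pi_Q$, so $w_C(0)>w_Q(0)$. By Step 2, the set $\{z\le0:w_C(z)>w_Q(z)\}$ is an interval containing $0$.

On $(-\infty,0]$, the function $\mathbb P(W_C\le z)-\mathbb P(W_Q\le z)$ is therefore first nonincreasing and then nondecreasing. It starts at $0$ and ends at $D_Q-D_C\le0$, so it is nonpositive throughout. Since $\chi_j^Q$ is nondecreasing, and constant on $[0,\infty)$, we obtain
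$$b_j^C=\mathbb E\,\chi_j^C(W_C)>\mathbb E\,\chi_j^Q(W_C)\ge\mathbb E\,\chi_j^Q(W_Q)=b_j^Q.$$
This contradicts the hypothesis.

*Step 4: Comparison of $V_C$ and $V_Q$.* By (7) and Step 3, $T_C\le T_Q$, with strict inequality on $(-\infty,0)$. Since $M_C>M_Q$, formula (5) gives
$$\mathbb P(V_C>v)\le\mathbb E\,T_C(v-\xi/M_Q)<\mathbb E\,T_Q(v-\xi/M_Q)=\mathbb P(V_Q>v).\qquad∎$$

Let $dc$ and $dG$ be the measures on $[0,\infty)$ that give $[v,v')$ the masses $c(v')-c(v)$ and $G(v')-G(v)$. Then
$$q=\int\mathbb P(V>v)\,dc(v),\qquad p=\int\mathbb P(V>v)\,dG(v). \tag{9}$$
The next lemma is a form of the Karlin–Novikoff cut criterion.

**Lemma 3.** *Assume (2). Let $\Delta$ be integrable for $dc$ and $dG$, with $\Delta\ge0$ on $[0,v_0]$ and $\Delta<0$ on $(v_0,\infty)$. If $\int\Delta\,dG<0$, then $\int\Delta\,dc<0$.*

*Proof.* Condition (2) says that $dc\otimes dG\le dG\otimes dc$ on half-open rectangles in $\{(v,y):0\le v<y\}$. The inequality extends to all Borel subsets of this region, and in particular to subsets of $[0,v_0]\times(v_0,\infty)$.

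Let $A_c,A_G$ be the integrals of $\Delta$ over $[0,v_0]$ against the two measures. Let $B_c,B_G$ be the integrals of $-\Delta$ over $(v_0,\infty)$. Then $A_cB_G\le A_GB_c$ and $B_G>A_G\ge0$.

If $B_c=0$, then $dc$ vanishes on $(v_0,\infty)$ while $dG$ does not. The product inequality then forces $dc$ to vanish on $[0,v_0]$ too, contrary to $c\not\equiv0$. Hence $B_c>0$, and $A_c\le(A_G/B_G)B_c<B_c$. ∎

**Proof of Theorem 2.** Take $\lambda_C=\lambda$, $\lambda_Q=x(Q)$ and $\lambda_S=x(S)>0$. Since $\bar G(\infty)\le1-p_C$ and all $b_j^C<1$, definition (1) gives
$$\lambda_S\bar G(\infty)\le\lambda_S(1-p_C)<M_S. \tag{10}$$
The same holds for $Q$, so $\lambda_Q$ is feasible. Write $q_C$ and $q_Q$ for the costs at these rates.

If $b_j^C\le b_j^Q$ for some $j\in Q$, then Lemma 2 and (9) give $q_C<q_Q$. We may therefore assume that $b_j^C>b_j^Q$ for all $j\in Q$. Then
$$\lambda_Q(1-p_Q)=\sum_{j\in Q}\mu_jb_j^Q<\sum_{j\in Q}\mu_jb_j^C=\lambda_Q(1-p_C),$$
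so $p_C<p_Q$. Define
$$\beta=\min\{1,D_C/D_Q\},\qquad \Delta(v)=\mathbb P(V_C>v)-\beta\,\mathbb P(V_Q>v).$$
We have $\Delta(0)\ge0$, $\Delta(\infty)=0$ and $\Delta'=\beta w_Q-w_C$.

On $[0,\infty)$, the ratio $w_C/w_Q$ is a multiple of $e^{\ell_S}$. It is log-concave, and it tends to $0$ by (10). Hence $I=\{v\ge0:w_C(v)\ge\beta w_Q(v)\}$ is a compact interval, which is nonempty because $\Delta(0)\ge0$. The function $\Delta$ increases before $I$, is nonincreasing on $I$, and increases strictly to $0$ after $I$. It therefore has the sign pattern required in Lemma 3.

*Case 1: $\beta=1$.* Here $\int\Delta\,dG=p_C-p_Q<0$, and Lemma 3 gives $q_C<q_Q$.

*Case 2: $\beta<1$ and $J_C<J_Q$.* Here $\Delta(0)=0$. By (4), $w_C(0)=D_C/J_C>\beta w_Q(0)$, so $0\in I$. Thus $\Delta\le0$ everywhere, and $q_C\le\beta q_Q<q_Q$.

*Case 3: $\beta<1$ and $J_C\ge J_Q$.* By (4) and (10),
$$\lambda_C\Gamma_C-\lambda_Q\Gamma_Q=\lambda_S-M_S+\frac1{J_C}-\frac1{J_Q}<\lambda_Sp_C\le\lambda_S\Gamma_C.$$
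Since $\lambda_C=\lambda_Q+\lambda_S$, this gives $\Gamma_C<\Gamma_Q$. Hence $\int\Delta\,dG=D_C(\Gamma_C-\Gamma_Q)<0$, and Lemma 3 gives $q_C<\beta q_Q<q_Q$. ∎

## Appendix C. Proofs of the Stability Results

**Proof of Theorem 3.** We first identify the pessimistic worth. Let $Q\in\mathcal P$ with $|\mathcal P|\ge3$. Give $R=\mathcal N\setminus Q$ the feasible rate $\lambda=\Lambda-\lambda_Q^{\mathcal P}$, and let $x$ denote its work shares. Some $C\in\mathcal P\setminus\{Q\}$ has $x(C)\le\lambda_C^{\mathcal P}$, because both sides sum to $\lambda$. Theorem 2 gives
$$q_R(\lambda)<q_C(x(C))\le q^{\mathcal P}=q_Q(\lambda_Q^{\mathcal P}).$$
By strict monotonicity, $Q$ receives less than $\lambda_Q^{\mathcal P}$ at the equilibrium of $\mathcal P_Q$. Consequently, for every proper coalition $Q$,
$$\underline\lambda_Q=\lambda_Q^{\mathcal P_Q},\qquad \underline\lambda_Q+\underline\lambda_{\mathcal N\setminus Q}=\Lambda, \tag{11}$$
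and
$$\underline\lambda_Q<\lambda_Q^{\mathcal P}\quad\text{whenever }Q\in\mathcal P\text{ and }|\mathcal P|\ge3. \tag{12}$$

*Part 1.* A GB-PA stable configuration satisfies $\Phi(Q)\ge\underline\lambda_Q$ for all $Q$. (For $Q\in\mathcal P$, this holds by the definition of $\underline\lambda_Q$.) Applying this to $\{i\}$ and its complement, (11) gives $\phi_i=\underline\lambda_{\{i\}}$ for every $i$. But (12), applied to the partition into singletons, gives $\sum_i\underline\lambda_{\{i\}}<\Lambda$. This is a contradiction.

*Part 2.* Let $|\mathcal P|\ge3$ and $C\in\mathcal P$. By (11) and (12), the merger $R=\mathcal N\setminus C$ satisfies
$$\lambda_R^{\mathcal P_R}=\underline\lambda_R>\Lambda-\lambda_C^{\mathcal P}=\Phi(R)=x^{\mathcal P}(R).$$
It blocks under both restricted rules. For the grand coalition, RB-PA coincides with GB-PA, so part 1 applies.

*Part 3.* The only merger of a duopoly is $\mathcal N$. Its worth is $\Lambda$, so it never blocks. Let $Q\subsetneq C\in\mathcal P$ be a split with $q^{\mathcal P_Q}\le q^{\mathcal P}$. By (11) and Theorem 2,
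$$q_Q(\underline\lambda_Q)=q^{\mathcal P_Q}\le q^{\mathcal P}=q_C(\lambda_C^{\mathcal P})<q_Q\big(x^{\mathcal P}(Q)\big). \tag{13}$$
Hence $\underline\lambda_Q<x^{\mathcal P}(Q)$. Under the hypothesis of part 3, no split passes the first RB-IA test, whatever the payoffs. These finitely many strict inequalities persist when $x^{\mathcal P}$ is replaced by a nearby $\Phi$, which proves RB-PA stability. ∎

**Proof of Corollary 1.** A blocking coalition $Q$ must be a split. By (13), it must satisfy $q^{\mathcal P_Q}>q^{\mathcal P}$. There are only finitely many duopolies. ∎

**Proof of Proposition 1.** For $\tau=0$, Lemma 1 gives $q_C=D=\pi$, that is,
$$\frac1{q_C(\lambda)}=\int_0^\infty e^{-u}\prod_{j\in C}\Big(1+\frac{\mu_ju}{\lambda}\Big)du.$$
In any duopoly, the coalition containing provider 1 has loss probability at most $1/2$. The other coalition has the same loss probability, so its rate is at most twice its total speed, which is $O(\varepsilon)$. The common loss probability thus tends to $1/2$ as $\varepsilon\to0$.

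Let $a_k$ be the rate at which $k$ unit servers lose half their arrivals. Then $a_1=1$, $a_2=1+\sqrt3$, and $a_3>4.5$ is the positive root of $a^3=3a^2+6a+6$. So $a_k/k$ is strictly increasing for $k=1,2,3$. Rescaling the displayed formula shows that, in any duopoly, a coalition whose smallest index is $k$ receives $(a_k+o(1))\varepsilon^{k-1}$.

Consider the duopoly containing the pair $\{i,k\}$, with $i<k$. Sharing by numbers of servers gives provider $i$ the payoff $\big(\frac{i}{i+k}a_i+o(1)\big)\varepsilon^{i-1}$, which is less than $\underline\lambda_{\{i\}}$. Sharing by total speeds gives provider $k$ the payoff $(ka_i/i+o(1))\varepsilon^{k-1}$, which is less than $\underline\lambda_{\{k\}}$. In each case a split blocks. ∎

## Appendix D. Proof of Theorem 4

Write $q(s,\mu,\rho)$ for the cost of $s$ servers of speed $\mu$ at arrival rate $\rho s\mu$, where $\rho\bar G(\infty)<1$.

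**Lemma 4.** *If $q(2s,\mu,\rho)\le q(s,\mu,\rho)$ for all such $s,\mu,\rho$, then $c$ is convex relative to $G$.*

*Proof.* Let $g=G(\infty)$. If $g=0$, condition (2) is trivial, so assume $g>0$.

*Step 1: A limiting family.* For $u\in(0,g)$, put $\rho=1/(1-u)$ and
$$k_u(z)=\rho h(z)-z=\int_0^z\frac{u-G(y)}{1-u}\,dy.$$
This function is concave and tends to $-\infty$ linearly at both ends. Its set of maximisers is the compact interval
$$K_u=\{z:G(z)\le u\le G(z+)\}.$$
For $\alpha>0$, let $X_{\alpha,u}$ have density proportional to $e^{\alpha k_u}$, and put $L(\alpha,u)=\mathbb E\,c(X_{\alpha,u})$. From $\int k_u'e^{\alpha k_u}=0$ we get
$$\mathbb E\,G(X_{\alpha,u})=u. \tag{14}$$
As $\alpha\to\infty$, the law of $X_{\alpha,u}$ concentrates on $K_u$. The complement of any neighbourhood of $K_u$ contributes $o(1)$ to $L(\alpha,u)$.

For $s$ servers of speed $\alpha/s$, the function $me^\ell$ equals $\alpha e^{\alpha k_u}$ on $[0,\infty)$. At $-t<0$ it equals $\alpha e^{-\rho\alpha t}(1+\alpha t/s)^{s-1}$. This is at most $\alpha e^{\alpha k_u(-t)}$ and converges to it as $s\to\infty$. Hence $q(s,\alpha/s,\rho)\to L(\alpha,u)$.

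The hypothesis now gives $L(2\alpha,u)\le L(\alpha,u)$. Therefore
$$L(\alpha,u)\ge\liminf_{\alpha'\to\infty}L(\alpha',u). \tag{15}$$

The function $L$ is continuous in $u$. It tends to $0$ as $u\downarrow0$, because $\int_{-\infty}^0e^{\alpha k_u}=(1-u)/(\alpha u)$ diverges while $\int c\,e^{\alpha k_u}$ stays bounded.

*Step 2: The cost as a function of $G$.* For $u\in[0,g)$, let $z_u=\max\{z:G(z)\le u\}$. If $G(z_u+)=u$, set $\gamma(u)=c(z_u+)$. Otherwise $G(z_u)\le u<G(z_u+)$, and we define $\gamma(u)$ by linear interpolation between the points $(G(z_u),c(z_u))$ and $(G(z_u+),c(z_u+))$.

In both cases $c(z_u)\le\gamma(u)\le c(z_u+)$. The function $\gamma$ is nondecreasing and right-continuous, hence upper semicontinuous. It satisfies
$$\gamma(t)\le c(z)\ \text{ if }0\le t<G(z),\qquad c(z)\le\gamma(G(z))\ \text{ if }G(z)<g. \tag{16}$$

We claim that
$$\gamma(0)=0,\qquad L(\alpha,u)\ge\gamma(u)\quad\text{for all }\alpha>0,\ u\in(0,g). \tag{17}$$
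Fix $u\in[0,g)$, write $z=z_u$, and take $u'$ slightly larger than $u$.

- If $G(z+)=u$, then $K_{u'}$ lies strictly to the right of $z$. So (15) gives $L(\alpha,u')\ge c(z+)=\gamma(u)$.
- Otherwise $G(z)<u'<G(z+)$ and $K_{u'}=\{z\}$. By (14), $\mathbb P(X_{\alpha,u'}>z)$ tends to $(u'-G(z))/(G(z+)-G(z))$ as $\alpha\to\infty$. So $L(\alpha,u')\to\gamma(u')$, and (15) gives $L(\alpha,u')\ge\gamma(u)$ for every $\alpha$.

Letting $u'\downarrow u$ proves (17).

We record one consequence. Suppose that $u\in(0,g)$ and $K_u=[a,b]$ with $a<b$. Then $L(\alpha,u)$ tends to the average of $c$ over $[a,b]$, and $c\le\gamma(u)$ on this interval. By (17),
$$c(a+)=\gamma(u). \tag{18}$$

*Step 3: $\gamma$ is convex.* Suppose not. Then there are $u_1<u_0<u_2$ in $[0,g)$, a slope $\sigma_0$ and a small $\eta>0$ such that $\gamma(t)-\sigma_0t+\eta t^2$ is larger at $u_0$ than at both $u_1$ and $u_2$. By upper semicontinuity, this function attains its maximum over $[u_1,u_2]$ at an interior point $u$. With $\sigma=\sigma_0-2\eta u$,
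$$\gamma(t)\le\gamma(u)+\sigma(t-u)-\eta(t-u)^2,\qquad t\in[u_1,u_2]. \tag{19}$$

Define
$$d(z)=c(z)-\gamma(u)-\sigma\big(G(z)-u\big).$$
By (14) and (17),
$$\int d(z)\,e^{\alpha k_u(z)}\,dz\ge0\qquad\text{for every }\alpha>0. \tag{20}$$

Write $K_u=[a,b]$, where possibly $a=b$. On $(a,b]$ we have $G=u$ and $d\le0$. We show that $d<0$ immediately to the right of $b$ and immediately to the left of $a$.

- If $G(b+)=u$, then $G(z)\in(u,u_2]$ just to the right of $b$. There $d<0$ by (16) and (19).
- If $G(b+)>u$, then $\gamma$ is affine on $[u,G(b+))$ and tends to $c(b+)$ at the right end. By (19), its slope is less than $\sigma$. Hence $d(b+)<0$.
- If $G(a)=u$, then $G(z)\in[u_1,u)$ just to the left of $a$. There $d<0$ by (16) and (19).
- If $G(a)<u$, then $\gamma$ is affine on $[G(a),u]$, with $\gamma(G(a))=c(a)$. The endpoint $u$ is included by the definition of $\gamma$ when $a=b$, and by (18) when $a<b$. By (19), the slope exceeds $\sigma$. Hence $d(a)<0$, and $d$ is left-continuous.

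Thus $d\le0$ almost everywhere on an open interval $U\supset K_u$, and $d<0$ on $U\setminus K_u$.

Subtract a constant from $k_u$ so that its maximum is $0$, and choose $\delta>0$ with $k_u\le-2\delta$ outside $U$. The complement of $U$ contributes $O(e^{-2\delta\alpha})$ to (20). The set $\{z\in U\setminus K_u:k_u(z)>-\delta\}$ has positive measure. So $U$ contributes at most $-\kappa e^{-\delta\alpha}$, for some $\kappa>0$ independent of $\alpha$. This contradicts (20) for large $\alpha$.

*Step 4: Condition (2).* Being convex and right-continuous, $\gamma$ is continuous on $[0,g)$. By (16) and $\gamma(0)=0$, we have $c(z)=\gamma(G(z))$ whenever $G(z)<g$. If $G$ attains $g$, put $\gamma(g)=\gamma(g-)$. By (16), this value is at most $c(z)$ whenever $G(z)=g$.

Hence $c=\gamma\circ G+r$, where $r$ is nondecreasing and vanishes on $\{G<g\}$. The term $\gamma\circ G$ satisfies (2) by convexity. The term $r$ satisfies it because $r(v')>r(v)$ implies $G(y)=G(y')=g$. Since (2) is linear in $c$, the lemma follows. ∎

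**Proof of Theorem 4.** By Lemma 4, there are $s,\mu,\rho$ with $q(s,\mu,\rho)<q(2s,\mu,\rho)$. Give each of three providers $s$ servers of speed $\mu$, and let $\Lambda=3\rho s\mu$.

When all providers operate alone, each receives $\Lambda/3$. In a duopoly, Theorem 1 and the strict inequality above show that the pair receives less than $2\Lambda/3$, and the single provider more than $\Lambda/3$. Therefore
$$\underline\lambda_{\{i\}}=\Lambda/3,\qquad \underline\lambda_{\{i,k\}}<2\Lambda/3,\qquad \underline\lambda_{\mathcal N}=\Lambda.$$
No coalition can block the configuration of singletons under any of the three rules. This proves part 2.

In any duopoly configuration, some member $i$ of the pair has $\phi_i<\Lambda/3$. Its work share is half the rate of the pair, which is also less than $\Lambda/3$. Its pessimistic worth and its rate immediately after splitting both equal $\Lambda/3$. Hence $\{i\}$ blocks under all three rules, which proves part 1. ∎

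## References

Baccelli F, Hébuterne G (1981) On queues with impatient customers. *Performance '81* (North-Holland), 159–179.

Bajšanski B, Bojanić R (1964) A note on approximation by Bernstein polynomials. *Bulletin of the American Mathematical Society* 70:675–677.

Bassamboo A, Randhawa RS (2016) Scheduling homogeneous impatient customers. *Management Science* 62(7):2129–2147.

Cao P, He S, Huang J, Liu Y (2021) To pool or not to pool: Queueing design for large-scale service systems. *Operations Research* 69(6):1866–1885.

Gumbel H (1960) Waiting lines with heterogeneous servers. *Operations Research* 8(4):504–511.

Karlin S, Novikoff A (1963) Generalized convex inequalities. *Pacific Journal of Mathematics* 13:1251–1279.

Karsten F, Slikker M, van Houtum GJ (2015) Resource pooling and cost allocation among independent service providers. *Operations Research* 63(2):476–488.

Özen U, Reiman MI, Wang Q (2011) On the core of cooperative queueing games. *Operations Research Letters* 39(5):385–389.

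Singhal S, Kavitha V, Nair J (2021) Coalition formation in constant sum queueing games. *60th IEEE Conference on Decision and Control*, 3812–3817.

Singhal S, Kavitha V, Nair J (2023) On the ubiquity of duopolies in constant sum congestion games. arXiv:2304.12902.

Smith DR, Whitt W (1981) Resource sharing for efficiency in traffic systems. *Bell System Technical Journal* 60(1):39–55.

Zeltyn S, Mandelbaum A (2005) Call centers with impatient customers: Many-server asymptotics of the M/M/n+G queue. *Queueing Systems* 51:361–402.
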